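# Orders of composition for generic infinite products with a convex Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bounded, convex and lower semicontinuous function on a bounded, closed and convex set, with a strong minimum at which it is continuous. Reich and Zaslavski studied sequences of uniformly continuous self-mappings which do not increase $f$. They proved that the products of a generic sequence converge in the natural order, and that those of a generic equicontinuous sequence converge in every order. We determine how many orders can be allowed without equicontinuity. In every infinite-dimensional Banach space, a family of orders yields simultaneous generic convergence for all such $f$ if and only if there is a function $g$ such that each order in the family contains, for all large $N$, a block of $N$ consecutive terms not exceeding $g(N)$. Necessity follows from a single example on a compact set, in which a generic sequence is convergent but has a rearrangement which is not. In $c_0$ we give a second such example, with a continuous $f$ on a noncompact set. It persists when the Lipschitz constants of the mappings are required to grow arbitrarily slowly.

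*Mathematics Subject Classification.* 47J26, 54E52, 90C25.

*Key words and phrases.* Baire category, control sequence, convex function, infinite product, rearrangement.

## 1. Introduction

Gabour, Reich and Zaslavski [2] and Reich and Zaslavski [5], [6], [7] treated descent methods for a convex function $f$ as dynamical systems with Lyapunov function $f$, and showed that most of them, in the sense of Baire category, minimize $f$. In [2] and [6], where $f$ is uniformly continuous, the members of a generic sequence of mappings may be composed in any order. For lower semicontinuous $f$, Reich and Zaslavski [8] obtained two separate theorems. One concerns all sequences of uniformly continuous mappings, but only one order of composition. The other concerns all orders, but only equicontinuous sequences. We show that the two theorems cannot be merged, and we find exactly the families of orders to which the first one extends.

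Let $K$ be a nonempty, bounded, closed and convex subset of a real Banach space $X$, and let $f:K\to\mathbb R$ be bounded, convex and lower semicontinuous. We call the pair $(K,f)$ *admissible* if, as in [8], $f$ attains its infimum $\inf(f)$ at a point $x_*$ and

(i) $f$ is continuous at $x_*$;

(ii) every minimizing sequence of $f$ converges to $x_*$ in norm.

Write $\mathbb N=\{1,2,\dots\}$. Let $\mathfrak M$ consist of all sequences $\mathbf A=\{A_s\}_{s\in\mathbb N}$ of uniformly continuous mappings $A_s:K\to K$ with $f(A_sx)\le f(x)$ on $K$. The complete metric
$$\rho(\mathbf A,\mathbf B)=\sup\{\|A_sx-B_sx\|:\ s\in\mathbb N,\ x\in K\}$$
induces the *strong* topology. The *weak* topology is that of uniform convergence on $K$ for each $s$ separately. Unless stated otherwise, topological terms refer to the strong topology. A property is *generic* if it holds on a residual set.

For $L=\{L_s\}_{s\in\mathbb N}\subset[2,\infty)$, let $\mathfrak M(L)$ be the closed subset of $\mathfrak M$ on which $A_s$ is $L_s$-Lipschitz for every $s$.

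A *control* is a mapping $r:\mathbb N\to\mathbb N$. We say that $\mathbf A$ *converges along* $r$ if
$$A_{r(T)}\cdots A_{r(1)}x\to x_*\quad\text{as }T\to\infty,\text{ uniformly on }K,$$
and that $\mathbf A$ *stalls along* $r$ if there is $x\in K$ with
$$\inf_{T\in\mathbb N}\|A_{r(T)}\cdots A_{r(1)}x-x_*\|>0 .$$
In the terminology of [8], $\mathbf A$ is *convergent* if it converges along $r(t)=t$, and *strictly convergent* if it converges along all controls, uniformly in the control. For every admissible pair, convergence is generic in $\mathfrak M$ [8, Theorem 1.3], and strict convergence is generic in the subspace of uniformly equicontinuous sequences [8, Theorem 1.4].

For a control $r$, put
$$h_r(N)=\min_{t\ge0}\ \max\{r(t+1),\dots,r(t+N)\},\qquad N\in\mathbb N .$$
For $g:\mathbb N\to\mathbb N$, put
$$R(g)=\{r:\ h_r(N)\le g(N)\text{ for all sufficiently large }N\}.$$
We call a family of controls *block-bounded* if it is contained in some $R(g)$. Nothing is required of the position of the blocks, or of the terms between them.

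We prove five theorems. The first extends [8, Theorem 1.3] by the method of that paper. The second, which is our main result, is the matching lower bound.

**Theorem 1.1.** *Let $(K,f)$ be admissible, let $\mathfrak S$ be $\mathfrak M$ or $\mathfrak M(L)$, and let $g:\mathbb N\to\mathbb N$. There is a countable intersection of weakly open, strongly dense subsets of $\mathfrak S$, each element of which converges along every $r\in R(g)$.*

**Theorem 1.2.** *In each of the following cases there is an admissible pair $(K,f)$ in $X$ with property* (P) *below.*

(a) *$X$ is any infinite-dimensional Banach space and $\mathfrak S=\mathfrak M$. Here $K$ is compact.*

(b) *$X=c_0$, and $\mathfrak S$ is either $\mathfrak M$ or $\mathfrak M(L)$ with $L_s\to\infty$. Here $f$ is continuous, and the pair does not depend on $L$.*

(P) *If $\mathcal F\subset\mathfrak S$ is residual in some nonempty open subset of $\mathfrak S$, then the controls along which no element of $\mathcal F$ stalls form a block-bounded family.*

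The next theorem needs no measurability assumption on the family of controls.

**Theorem 1.3.** *Let $X$ be an infinite-dimensional Banach space and let $R$ be any family of controls. The following are equivalent.*

(a) *$R$ is block-bounded.*

(b) *For every admissible pair in $X$, a generic $\mathbf A\in\mathfrak M$ converges along all $r\in R$.*

(c) *For every admissible pair in $X$, a generic $\mathbf A\in\mathfrak M$ satisfies $A_{r(T)}\cdots A_{r(1)}x\to x_*$ for all $r\in R$ and all $x\in K$.*

For analytic (in particular, Borel) subsets of the product space $\mathbb N^{\mathbb N}$, the failure in our examples is itself generic.

**Theorem 1.4.** *Let $(K,f)$ and $\mathfrak S$ be as in Theorem 1.2. If $R$ is analytic and not block-bounded, then a generic element of $\mathfrak S$ stalls along some $r\in R$. In particular, a generic element of $\mathfrak S$ is convergent but stalls along some permutation of $\mathbb N$, and the strictly convergent sequences form a meager subset of $\mathfrak S$.*

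When $L$ is bounded, strict convergence is generic in $\mathfrak M(L)$ (Remark 3.1). Thus, for the pair in case (b), arbitrarily slow growth of $L_s$ to infinity reverses the conclusion of [8, Theorem 1.4]. The last theorem shows that infinite dimension is needed in Theorems 1.2 and 1.3.

**Theorem 1.5.** *Let $(K,f)$ be admissible. If $K$ has nonempty interior in its closed affine hull, in particular if $K$ is finite-dimensional, then strict convergence is generic in $\mathfrak M$.*

Together with Lemma 4.1 below, these results have some concrete consequences.

- For any admissible pair and any given Borel probability measure on $\mathbb N^{\mathbb N}$, a generic sequence converges along almost every control.
- Suppose that the natural order may be altered arbitrarily at the times in a set $D\subset\mathbb N$. Generic convergence along all these alterations holds for every admissible pair if and only if $\mathbb N\setminus D$ contains arbitrarily long intervals.
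- The least cardinality of a family for which Theorem 1.3(b) fails is the bounding number $\mathfrak b$. Hence ZFC does not decide whether (b) holds for all families of cardinality $\aleph_1$ (see [1]).

Section 2 contains the two examples and two lemmas about them. Theorems 1.1 and 1.2 are proved in Section 3, and the remaining theorems in Section 4.

## 2. Auxiliary results

In both examples the points of $K$ are described by continuous linear functionals $u_j$ and $y_j$, $j\in\mathbb N$.

*Case* (a). Choose unit vectors $e_0,e_1,\dots\in X$ and functionals $e_0^*,e_1^*,\dots\in X^*$ with $e_i^*(e_j)=\delta_{ij}$. Put
$$K=\Big\{\alpha e_0+\sum_{j=1}^\infty2^{-j}\beta_je_j:\ 0\le\beta_j\le\alpha\le1\text{ for all }j\Big\},\qquad u_j=e_0^*,\quad y_j=2^je_j^* .$$
The set $K$ is a continuous affine image of a compact convex subset of the Hilbert cube, so it is compact and convex.

*Case* (b). For $x=(\xi_1,\xi_2,\dots)\in c_0$, put $u_j(x)=\xi_{2j-1}$ and $y_j(x)=2^j\xi_{2j}$. Let
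$$K=\{x\in c_0:\ 0\le y_j(x)\le u_j(x)\le1\text{ for all }j\}.$$

Thus the points of $K$ correspond bijectively to the pairs of sequences $(u_j),(y_j)$ with $0\le y_j\le u_j\le1$, where $(u_j)$ is constant in case (a) and tends to zero in case (b). In both cases define, for $x\in K$,
$$u(x)=\sup_ju_j(x),\qquad f(x)=\max\Big\{\tfrac12u(x),\ \sup_jy_j(x)\Big\}.$$
As a supremum of continuous linear functionals, $f$ is convex and lower semicontinuous. With $\Gamma=\sup_j\|u_j\|<\infty$, we have
$$\tfrac14\|x\|\le\tfrac12u(x)\le f(x)\le u(x)\le\Gamma\|x\|,\qquad x\in K. \tag{2.1}$$
Hence $(K,f)$ is admissible, with $x_*=0$.

Put $\mu_0=0$ and $\mu_n=\max\{y_1,\dots,y_n\}$. For every $n$, the function $f$ is bounded above by the continuous function $\max\{u/2,\mu_n\}+\sup_{j>n}u_j$. Therefore
$$\limsup_{x'\to x}f(x')\le f(x)+\sup_{j>n}u_j(x).$$
In case (b) the last term tends to zero as $n\to\infty$, so $f$ is continuous in that case.

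For $s,j\in\mathbb N$, define
$$q(s)=\begin{cases}s,&\mathfrak S=\mathfrak M,\\ \lfloor\log_2L_s\rfloor-1,&\mathfrak S=\mathfrak M(L),\end{cases}\qquad
\chi_{s,j}=\begin{cases}1,&j\le q(s),\\0,&j>q(s),\end{cases}$$
and $\psi_s=\max\{u,2\mu_{q(s)}\}$. Then $q(s)\ge0$, $q(s)\to\infty$, and
$$\mu_n\le f,\qquad\psi_s\le2f\qquad\text{on }K. \tag{2.2}$$

Let $a\in(0,1]$, $n\in\mathbb N$ and $\eta\ge0$. Denote by $\mathcal P(a,\eta)$ the set of all $\mathbf B\in\mathfrak S$ such that
$$u_j(B_sx)\ge\min\{a,\ \psi_s(x),\ 2u_j(x)+\chi_{s,j}\}-\eta\qquad(s,j\in\mathbb N,\ x\in K). \tag{2.3}$$
Denote by $\mathcal Q(n,\eta)$ the set of all $\mathbf B\in\mathfrak S$ such that
$$y_n(B_sx)\ge\min\{u_n(B_sx),\ \mu_{\max\{n,q(s)\}}(x)\}-\eta\qquad(s\in\mathbb N,\ x\in K). \tag{2.4}$$

The idea behind these conditions is as follows. Changing $y_n$ moves a point by at most $2^{-n}$, so a small perturbation of any sequence can store a lower bound for $f$ in this coordinate. Further perturbations make the stored value decay by at most $\eta$ per step. A mapping with a large index can read a later coordinate, where the decay is slower, and restore the earlier ones from it.

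**Lemma 2.1.** *Let $\mathbf A\in\mathfrak S$, $a\in(0,1]$ and $n\in\mathbb N$.*

(1) *There is $\mathbf C\in\mathcal P(a,0)$ with $\rho(\mathbf A,\mathbf C)\le a$.*

(2) *There is $\mathbf C\in\mathcal Q(n,0)$ with $\rho(\mathbf A,\mathbf C)\le2^{-n}$.*

(3) *For $\eta>0$, the set $\mathcal P(a,0)$ lies in the interior of $\mathcal P(a,\eta)$, and $\mathcal Q(n,0)$ lies in the interior of $\mathcal Q(n,\eta)$, both interiors being taken in $\mathfrak S$.*

*Proof.* For (1), define $C_sx$ by $y_j(C_sx)=y_j(A_sx)$ and
$$u_j(C_sx)=\begin{cases}\max\{u_j(A_sx),\ \min\{a,\psi_s(x)\}\}&\text{in case (a)},\\[2pt]
\max\{u_j(A_sx),\ \min\{a,\psi_s(x),2u_j(x)+\chi_{s,j}\}\}&\text{in case (b)}.\end{cases}$$
The new sequence $(u_j)$ is constant in case (a) and tends to zero in case (b). Each of its terms has increased by at most $a$ and does not exceed $1$. Hence $C_sx\in K$ and $\|C_sx-A_sx\|\le a$, and (2.3) holds with $\eta=0$. By (2.2),
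$$f(C_sx)\le\max\{f(A_sx),\psi_s(x)/2\}\le f(x).$$

For (2), keep all the coordinates of $A_sx$ except $y_n$, and put
$$y_n(C_sx)=\max\big\{y_n(A_sx),\ \min\{u_n(A_sx),\mu_{\max\{n,q(s)\}}(x)\}\big\}.$$
This number lies in $[0,u_n(A_sx)]$. Hence $C_sx\in K$ and $\|C_sx-A_sx\|\le2^{-n}$, and (2.4) holds with $\eta=0$. Again (2.2) gives $f(C_sx)\le f(x)$.

It remains to check the regularity of $C_s$ in the two constructions. In case (a), $C_s$ is continuous and $K$ is compact, so $C_s$ is uniformly continuous. In case (b), $\mu_m$ is $2^m$-Lipschitz for every $m$. Therefore $\psi_s$, $2u_j$ and $2^{-n}\mu_{\max\{n,q(s)\}}$ are all $2^{q(s)+1}$-Lipschitz. Estimating each coordinate $\xi_i$ separately, we obtain
$$\|C_sx-C_sx'\|\le\max\{\|A_sx-A_sx'\|,\ 2^{q(s)+1}\|x-x'\|\}.$$
So $C_s$ is uniformly continuous. If $\mathfrak S=\mathfrak M(L)$, then $2^{q(s)+1}\le L_s$, and $C_s$ is $L_s$-Lipschitz. Thus $\mathbf C\in\mathfrak S$.

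For (3), let $\rho(\mathbf B,\mathbf C)\le\delta$. If $\mathbf C\in\mathcal P(a,0)$, then $\mathbf B\in\mathcal P(a,\Gamma\delta)$. If $\mathbf C\in\mathcal Q(n,0)$, then $\mathbf B\in\mathcal Q(n,(\Gamma+\|y_n\|)\delta)$. □

**Lemma 2.2.** *Let $a\in(0,1]$, let $n_1<n_2<\cdots$ and $N_0,N_1,\dots$ be natural numbers, and put $\eta_k=a/(20\cdot2^kN_k)$. Assume that*
$$\mathbf B\in\mathcal P(a,\eta_0)\cap\bigcap_{k=1}^\infty\mathcal Q(n_k,\eta_k),$$
*and that the control $r$ satisfies*
$$\max\{q(r(t+1)),\dots,q(r(t+N_k))\}\ge n_{k+1}\qquad\text{for all }k\ge0,\ t\ge0. \tag{2.5}$$
*Then $\mathbf B$ stalls along $r$.*

*Proof.* Put $\sigma_k=\sum_{l\ge k}N_l\eta_l$ and $\sigma=\sigma_0=a/10$. For $t\ge1$, let $\ell(t)$ be the number of indices $k\ge1$ with $n_k\le q(r(t))$. Thus, for $k\ge1$,
$$n_k\le q(r(t))\iff k\le\ell(t).$$
Put $\kappa(0)=1$ and $\kappa(t)=\max\{\kappa(t-1),\ell(t)\}$. For $k\ge0$, put $m_k(0)=1$ and
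$$m_k(t)=\begin{cases}1,&\ell(t)>k,\\ m_k(t-1)+1,&\ell(t)\le k.\end{cases}$$
By (2.5), any $N_k$ consecutive times include one with $\ell(t)>k$. Hence $m_k(t)\le N_k$ for all $t$, and $\kappa(t)>k$ for $t\ge N_k$. In particular, $\kappa$ takes the value $k$ at most $N_k$ times, so
$$E(t):=\sum_{i=1}^t\eta_{\kappa(i)}\le\sigma\qquad\text{for all }t\ge0.$$

Choose $x_0\in K$ with $u_{n_1}(x_0)=a$ and $y_{n_1}(x_0)=a/2$, and let $x_t=B_{r(t)}x_{t-1}$. We claim that for all $t\ge0$ and $1\le k\le\kappa(t)$,
$$u_{n_k}(x_t)\ge a-4\sigma-m_0(t)\eta_0, \tag{2.6}$$
$$y_{n_{\kappa(t)}}(x_t)\ge\tfrac a2-E(t), \tag{2.7}$$
$$y_{n_k}(x_t)\ge\tfrac a2-\sigma-\sigma_{k+1}-m_k(t)\eta_k. \tag{2.8}$$
Since $m_k(t)\le N_k$, inequalities (2.6) and (2.8) imply, respectively,
$$u_{n_k}(x_t)\ge\tfrac a2\qquad\text{and}\qquad y_{n_k}(x_t)\ge\tfrac a2-\sigma-\sigma_k\ge\tfrac a2-2\sigma. \tag{2.9}$$

The claim holds for $t=0$. Let $t\ge1$, assume the claim at time $t-1$, and write $s=r(t)$ and $x=x_{t-1}$.

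We first prove (2.6). Let $1\le k\le\kappa(t)$. Either $k\le\kappa(t-1)$, and then $2u_{n_k}(x)\ge a$ by (2.9), or $k\le\ell(t)$, and then $\chi_{s,n_k}=1\ge a$. In both cases (2.3) gives
$$u_{n_k}(x_t)\ge\min\{a,\psi_s(x)\}-\eta_0 .$$
If $\ell(t)\ge1$, then $\psi_s(x)\ge2y_{n_1}(x)\ge a-4\sigma$ and $m_0(t)=1$. If $\ell(t)=0$, then
$$\psi_s(x)\ge u_{n_1}(x)\ge a-4\sigma-m_0(t-1)\eta_0$$
and $m_0(t)=m_0(t-1)+1$. Either way, (2.6) holds at time $t$.

In particular, $u_{n_k}(x_t)\ge a/2$ for $1\le k\le\kappa(t)$. Therefore (2.4) yields
$$y_{n_k}(x_t)\ge\min\{\tfrac a2,\ y_{n_l}(x)\}-\eta_k\qquad\text{for }1\le k\le\kappa(t),\ \ 1\le l\le\max\{k,\ell(t)\}. \tag{2.10}$$
Taking $k=\kappa(t)$ and $l=\kappa(t-1)$, we obtain (2.7) at time $t$.

To prove (2.8), we apply (2.10) in three cases.

- If $k\ge\kappa(t-1)$, take $l=\kappa(t-1)$. By (2.7) at time $t-1$, we get $y_{n_k}(x_t)\ge a/2-\sigma-\eta_k$.
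- If $k<\kappa(t-1)$ and $\ell(t)>k$, take $l=k+1$. By (2.9) at time $t-1$, we get $y_{n_k}(x_t)\ge a/2-\sigma-\sigma_{k+1}-\eta_k$.
- If $k<\kappa(t-1)$ and $\ell(t)\le k$, take $l=k$, and use (2.8) at time $t-1$ together with $m_k(t)=m_k(t-1)+1$.

Each case gives (2.8) at time $t$, and the claim is proved. By (2.9) and (2.1), $\|x_t\|\ge a/(2\Gamma)$ for all $t$. □

## 3. Proofs of Theorems 1.1 and 1.2

**Proof of Theorem 1.1.** We use the perturbation from [8, Section 4], together with the following fact [8, Lemma 2.1]. If $C_1,\dots,C_N$ are uniformly continuous self-mappings of $K$ which do not increase $f$, and $\theta>0$, then
$$\sup_{x\in K}\|B_N\cdots B_1x-C_N\cdots C_1x\|\le\theta$$
for all mappings $B_1,\dots,B_N$ of the same kind which are uniformly close enough to $C_1,\dots,C_N$.

For $i\in\mathbb N$, let $\mathcal G_i$ be the weak interior in $\mathfrak S$ of the set of those $\mathbf B$ for which there is $N\ge i$ with
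$$f(B_{s_N}\cdots B_{s_1}x)\le\inf(f)+1/i\qquad\text{for all }x\in K\text{ and }s_1,\dots,s_N\le g(N). \tag{3.1}$$

We show that $\mathcal G_i$ is strongly dense. Given $\mathbf A\in\mathfrak S$ and $\gamma\in(0,1)$, put $C_sx=(1-\gamma)A_sx+\gamma x_*$. Then $\mathbf C\in\mathfrak S$ and $\rho(\mathbf A,\mathbf C)\le\gamma\operatorname{diam}K$. By convexity, for all indices $s_1,\dots,s_N$ and all $x\in K$,
$$f(C_{s_N}\cdots C_{s_1}x)-\inf(f)\le(1-\gamma)^N(\sup(f)-\inf(f)).$$
By (i), there is $\theta>0$ such that $f(z)\le\inf(f)+1/i$ whenever $z\in K$ and $\|z-x_*\|\le2\theta$. By (ii), there is $N\ge i$ for which all the points $C_{s_N}\cdots C_{s_1}x$ lie within $\theta$ of $x_*$. Only finitely many products occur in (3.1). So the quoted fact shows that (3.1) holds on a weak neighborhood of $\mathbf C$, that is, $\mathbf C\in\mathcal G_i$.

Now let $\mathbf B\in\bigcap_i\mathcal G_i$ and $r\in R(g)$. For every sufficiently large $i$, the number $N\ge i$ in (3.1) satisfies $h_r(N)\le g(N)$. Hence there is $t$ with $r(t+1),\dots,r(t+N)\le g(N)$. Since no $B_s$ increases $f$,
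$$f(B_{r(T)}\cdots B_{r(1)}x)\le\inf(f)+1/i\qquad\text{for all }x\in K,\ T\ge t+N.$$
By (ii), $\mathbf B$ converges along $r$. □

**Remark 3.1.** Let $\mathfrak S=\mathfrak M(L)$ with $\Lambda=\sup_sL_s<\infty$. Corresponding products of length $N$ formed from $\mathbf B$ and $\mathbf C$ then differ by at most $(1+\Lambda+\dots+\Lambda^{N-1})\rho(\mathbf B,\mathbf C)$. If interiors are taken in the strong topology, the restriction on $s_1,\dots,s_N$ in (3.1) can therefore be dropped. So strict convergence is generic in $\mathfrak M(L)$, as in [8, Theorem 1.4].

**Proof of Theorem 1.2.** We verify (P) for the pairs of Section 2. The nested balls below are those of the Banach–Mazur game. The device of dominating countably many possible responses by one function is familiar from the game characterization of $\sigma$-bounded sets [3].

Choose a nonempty open set $\mathcal U$ and dense open sets $\mathcal G_0,\mathcal G_1,\dots$ in $\mathfrak S$ such that
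$$\mathcal U\cap\bigcap_{k\ge0}\mathcal G_k\subset\mathcal F .$$
For each finite sequence $\nu$ of natural numbers we construct a closed ball $\mathcal V_\nu\subset\mathcal U$ of $\mathfrak S$, an interior point $\mathbf C^\nu$ of this ball, and an integer $n_\nu\ge0$. For nonempty $\nu$ we will have $\mathbf C^\nu\in\mathcal Q(n_\nu,0)$.

Let $\mathcal V_\emptyset\subset\mathcal U$ be any closed ball of radius $\delta>0$. Put $a=\min\{1,\delta/2\}$ and $n_\emptyset=0$. Lemma 2.1(1), applied to the center of $\mathcal V_\emptyset$, provides an interior point $\mathbf C^\emptyset\in\mathcal P(a,0)$.

Suppose that these objects have been constructed for a sequence $\nu$ of length $k$. Let $N\in\mathbb N$, and write $\nu N$ for $\nu$ followed by $N$. Put
$$\eta=\frac a{20\cdot2^kN},\qquad\mathcal W=\begin{cases}\mathcal P(a,\eta),&k=0,\\ \mathcal Q(n_\nu,\eta),&k\ge1.\end{cases}$$
By Lemma 2.1(3), $\mathcal V_\nu\cap\mathcal W$ is a neighborhood of $\mathbf C^\nu$. Hence there is a closed ball
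$$\mathcal V_{\nu N}\subset\mathcal V_\nu\cap\mathcal W\cap\mathcal G_k \tag{3.2}$$
of radius $\delta'\in(0,2^{-k}]$. Choose $n_{\nu N}>n_\nu$ with $2^{-n_{\nu N}}<\delta'$. Lemma 2.1(2), applied to the center of $\mathcal V_{\nu N}$, provides an interior point $\mathbf C^{\nu N}\in\mathcal Q(n_{\nu N},0)$. This completes the construction.

Since $q(s)\to\infty$, there are functions $g_\nu:\mathbb N\to\mathbb N$ such that
$$q(s)\ge n_{\nu N}\qquad\text{whenever }s>g_\nu(N). \tag{3.3}$$
Enumerate all finite sequences as $\nu_1,\nu_2,\dots$, and put $g(N)=\max_{i\le N}g_{\nu_i}(N)$. It suffices to show that for each $r\notin R(g)$, some element of $\mathcal F$ stalls along $r$.

Let $r\notin R(g)$. Then $h_r(N)>g(N)$ for infinitely many $N$, so for every $\nu$ there is $N$ with $h_r(N)>g_\nu(N)$. We may therefore choose $N_0,N_1,\dots$ successively so that
$$h_r(N_k)>g_{\nu(k)}(N_k),\qquad\text{where }\nu(0)=\emptyset,\ \ \nu(k)=(N_0,\dots,N_{k-1}).$$
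Put $n_k=n_{\nu(k)}$. Every block of $N_k$ consecutive terms of $r$ contains a term $s>g_{\nu(k)}(N_k)$, and then $q(s)\ge n_{k+1}$ by (3.3). Thus (2.5) holds.

The closed balls $\mathcal V_{\nu(k)}$ are nested and their radii tend to zero. Since $\mathfrak S$ is complete, they have a common point $\mathbf B$. By (3.2), with $\eta_k$ as in Lemma 2.2,
$$\mathbf B\in\mathcal F\cap\mathcal P(a,\eta_0)\cap\bigcap_{k\ge1}\mathcal Q(n_k,\eta_k).$$
By Lemma 2.2, $\mathbf B$ stalls along $r$. □

## 4. Proofs of Theorems 1.3–1.5

We first test some families of controls for block-boundedness. Recall that $\mathfrak b$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ whose members are not all eventually dominated by a single function.

**Lemma 4.1.**

(1) *Every $\sigma$-compact subset of $\mathbb N^{\mathbb N}$ is block-bounded. Hence every Borel probability measure on $\mathbb N^{\mathbb N}$ is carried by a block-bounded family.*

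(2) *For $D\subset\mathbb N$, the family $R_D=\{r:\ r(t)=t\text{ for all }t\notin D\}$ is block-bounded if and only if $\mathbb N\setminus D$ contains arbitrarily long intervals.*

(3) *The family of all permutations of $\mathbb N$ is not block-bounded.*

(4) *The least cardinality of a family which is not block-bounded is $\mathfrak b$.*

*Proof.* (1) Let $R_1,R_2,\dots$ be nonempty compact sets. Then
$$g(N)=\max\{r(t):\ t\le N,\ r\in R_1\cup\dots\cup R_N\}$$
is finite, and $\bigcup_iR_i\subset R(g)$. The second assertion follows because Borel probability measures on Polish spaces are tight.

(2) Suppose that $\mathbb N\setminus D$ contains an interval of $N$ integers for every $N$, and let $g(N)$ be its right endpoint. Then $R_D\subset R(g)$.

Otherwise, there is $p$ such that every interval of $p$ natural numbers meets $D$. For $N\ge p$, every interval of $N$ natural numbers then contains some $t\in D$ with $t+p>N$. Consequently, for any $g$,
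$$r(t)>\max_{i\le t+p}g(i)\ \text{ for all }t\in D\quad\Longrightarrow\quad h_r(N)>g(N)\ \text{ for all }N\ge p. \tag{4.1}$$
Some member of $R_D$ satisfies the left-hand condition, so $R_D\not\subset R(g)$.

(3) Let $D$ be the set of even numbers, and let $p=2$. Given $g$, assign to the even times distinct even values which satisfy the left-hand condition in (4.1). List the infinitely many unused values at the odd times. The result is a permutation $r_g$ with $h_{r_g}(N)>g(N)$ for all $N\ge2$.

(4) If $|R|<\mathfrak b$, then one function eventually dominates every $h_r$ with $r\in R$. On the other hand, let $g$ range over a set of cardinality $\mathfrak b$ with no common eventual bound. The corresponding permutations $r_g$ form a family which is not block-bounded. □

**Proof of Theorem 1.3.** Theorem 1.1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c), and apply it to the pair of Theorem 1.2(a). We obtain a residual set $\mathcal F\subset\mathfrak M$, no element of which stalls along any $r\in R$. By (P), $R$ is block-bounded. □

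**Proof of Theorem 1.4.** Let $\mathcal D$ be the set of all $\mathbf B\in\mathfrak S$ which stall along some $r\in R$. We first show that $\mathcal D$ has the Baire property. We give the details because $\mathfrak S$ is not separable.

In both examples $K$ is a Polish space, so there is a continuous surjection $\pi:\mathbb N^{\mathbb N}\to R\times K$. Fix $i\in\mathbb N$. Let $Z$ consist of all $(\mathbf B,\omega)\in\mathfrak S\times\mathbb N^{\mathbb N}$ such that, with $(r,x)=\pi(\omega)$,
$$\|B_{r(T)}\cdots B_{r(1)}x\|\ge1/i\qquad\text{for all }T\in\mathbb N.$$
Each finite product depends continuously on $(\mathbf B,r,x)$, so $Z$ is closed. Denote its projection to $\mathfrak S$ by $\mathcal D_i$. For a finite sequence $\nu$, let $\mathcal Z_\nu$ be the closure of
$$\{\mathbf B:\ (\mathbf B,\omega)\in Z\text{ for some }\omega\text{ extending }\nu\}.$$
Writing $\omega|k$ for the first $k$ terms of $\omega$, we have
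$$\mathcal D_i=\bigcup_{\omega\in\mathbb N^{\mathbb N}}\ \bigcap_{k=1}^\infty\mathcal Z_{\omega|k}.$$
The inclusion $\subset$ is immediate. Conversely, if $\mathbf B\in\mathcal Z_{\omega|k}$ for all $k$, then $(\mathbf B,\omega)$ is a limit of points of $Z$, and so belongs to $Z$.

Thus $\mathcal D_i$ is obtained from closed sets by the Suslin operation. By Nikodym's theorem, this operation preserves the Baire property in every topological space [4, Corollary 29.14]. Hence $\mathcal D=\bigcup_i\mathcal D_i$ has the Baire property.

If $\mathfrak S\setminus\mathcal D$ were not meager, it would therefore be residual in some nonempty open set. Property (P) would then imply that $R$ is block-bounded, contrary to our assumption. So $\mathcal D$ is residual.

The permutations of $\mathbb N$ form a $G_\delta$ subset of $\mathbb N^{\mathbb N}$ which, by Lemma 4.1(3), is not block-bounded. Hence a generic element of $\mathfrak S$ stalls along some permutation, and so is not strictly convergent. A generic element is nevertheless convergent, by Theorem 1.1 with $g(N)=N$. □

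**Proof of Theorem 1.5.** We adapt the idea of normality from [2], namely a uniform decrease of $f$ away from its minimum. An interior ball takes the place of the uniform continuity of $f$.

We may assume that $x_*=0$ and $f(0)=0$. Then $K$ contains a ball of its closed linear span $Y$. Fix $i\in\mathbb N$. By (i) and (ii), there are $\epsilon,b>0$ such that, for $x\in K$,
$$\|x\|\le2\epsilon\ \Longrightarrow\ f(x)\le1/i,\qquad\qquad\|x\|\ge\epsilon\ \Longrightarrow\ f(x)\ge2b.$$
We have $f(\lambda x)\le\lambda\sup(f)$ for $x\in K$ and $\lambda\in(0,1)$. Shrinking a ball toward the origin, we thus find a closed ball $H\subset K$ of $Y$, with center $z$ and radius $\theta>0$, on which $f\le b$. Choose a Lipschitz function $\varphi:K\to[0,1]$ which vanishes for $\|x\|\le\epsilon$ and equals $1$ for $\|x\|\ge2\epsilon$.

Given $\mathbf A\in\mathfrak M$ and $\gamma\in(0,1)$, put
$$C_sx=(1-\gamma\varphi(x))A_sx+\gamma\varphi(x)z .$$
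These mappings are uniformly continuous, and $f(z)\le f(x)$ whenever $\varphi(x)>0$. Hence $\mathbf C\in\mathfrak M$. Also, $\rho(\mathbf A,\mathbf C)\le\gamma\operatorname{diam}K$.

Let $\mathbf B\in\mathfrak M$ satisfy $\rho(\mathbf B,\mathbf C)\le\gamma\theta$. If $\|x\|\ge2\epsilon$, then $B_sx=(1-\gamma)A_sx+\gamma z'$, where $z'=z+(B_sx-C_sx)/\gamma\in H$. Therefore
$$f(B_sx)\le(1-\gamma)f(x)+\gamma b\le f(x)-\gamma b .$$
Fix an integer $n>\sup(f)/(\gamma b)$. Under any control, every trajectory of $\mathbf B$ enters the set $\{\|x\|<2\epsilon\}$ within $n$ steps. It follows that
$$f(B_{r(T)}\cdots B_{r(1)}x)\le1/i\qquad\text{for all controls }r,\ \text{all }x\in K\text{ and all }T\ge n. \tag{4.2}$$

We have shown that the set of those $\mathbf B$ which satisfy (4.2) for some $n$ has dense interior in $\mathfrak M$. The intersection of these sets over $i\in\mathbb N$ is residual, and by (ii) each of its elements is strictly convergent. □
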